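# The Optimal Trade-off Between Inner and Outer Work for Linear and Nonlinear Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many evaluations of the leading block and how many products with the constraint matrix are jointly needed to solve a saddle-point problem with two fixed preconditioners. The leading block is a symmetric positive definite matrix $A$, or the Lipschitz gradient of a strongly convex function. The worst case over all dimensions is governed by the largest preconditioned eigenvalue of the shifted Schur complement $B^t(A+s\hat A)^{-1}B$, where $s$ is the squared ratio of the two counts. A lower bound is first proved for linear problems and arbitrary randomized methods. It is then matched, up to universal constant factors in the counts, by a globally convergent Uzawa-type algorithm, provided that spectral bounds valid for all Jacobians are known. In general no method minimizes both counts. The optimal pairs form a curve, which can be a hyperbola even when systems with $B^t\hat A^{-1}B$ are solved exactly and for free.

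**Key words.** saddle-point problems, inexact Uzawa algorithm, preconditioning, lower complexity bounds

**AMS subject classifications.** 65F10, 65Y20, 90C25

## 1. Introduction.

The subject of this paper is the least amount of work needed to solve the saddle-point system

$$F(x)+By=f,\qquad B^tx=g. \tag{1.1}$$

Here $B$ is an $n\times m$ matrix of rank $m$, and $F=\nabla J$ is the Lipschitz gradient of a strongly convex function. System (1.1) is the optimality condition for minimizing $J(x)-(f,x)$ subject to $B^tx=g$. For quadratic $J$ it takes the form

$$Ax+By=f,\qquad B^tx=g, \tag{1.2}$$

familiar from mixed finite elements and domain decomposition. Given symmetric positive definite preconditioners $\hat A$ and $\hat K$, put

$$K=B^tA^{-1}B,\qquad H=B^t\hat A^{-1}B.$$

Let $\kappa_A$, $\kappa_K$ and $\kappa_H$ be the condition numbers of $\hat A^{-1}A$, $\hat K^{-1}K$ and $\hat K^{-1}H$. We write $N_A$ for the number of evaluations of $F$, and $N_B$ for the number of products with $B$ or $B^t$.

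Inexact Uzawa algorithms [3], [7] replace $A^{-1}$ by an inner iteration. Hu and Zou [8], [9] designed different algorithms for the cases $\kappa_A\gg\kappa_K$ and $\kappa_K\gg\kappa_A$. For the second case, Algorithm 2.2 of [9] adds an inner iteration with $H$. This removes $\kappa_K$ from the outer convergence rate, at the cost of more products with $B$. It raises the question of how far one kind of work can be exchanged for the other, and whether anything useful lies between working with $K$ and working with $H$.

The closest complexity results describe $B$ by its singular values, that is, by $H$ alone. Building on [18], Salim, Condat, Kovalev and Richtárik [17] proved that the orders $N_A=\sqrt{\kappa_A}\log(1/\varepsilon)$ and $N_B=\sqrt{\kappa_A\kappa_H}\log(1/\varepsilon)$ are then optimal among linear-span methods. Extensions are given in [10], [12]. In that setting one method minimizes both counts. But $\kappa_H$ can be as large as $\kappa_A\kappa_K$, so those results do not measure the value of a good preconditioner for $K$. For linear problems, conjugate gradient methods such as [2] do exploit one. Lower bounds for randomized methods that query a single matrix are proved in [5], [6].

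We show that the answer depends on the whole family

$$S(s)=B^t(A+s\hat A)^{-1}B,\qquad s\ge0,$$

which joins $K=S(0)$ to $H=\lim_{s\to\infty}sS(s)$. Fix $\kappa\ge2$, put $\alpha=1/\kappa$, and consider the problems satisfying

$$\alpha\hat A\le A\le\hat A,\qquad S(0)\ge\hat K,\qquad S(s)\le\omega(s)\hat K\quad\forall s\ge0. \tag{1.3}$$

In the nonlinear case, (1.3) is required of every Jacobian of $F$. The function $\omega$ is always assumed to be *admissible*:

$$\omega(0)\ge2,\qquad (\alpha+s)\omega(s)\ \text{is nondecreasing},\qquad (1+s)\omega(s)\ \text{is nonincreasing}. \tag{1.4}$$

After scaling the preconditioners, every linear system satisfies (1.3)–(1.4) with $\omega(s)=2\lambda_{\max}(\hat K^{-1}S(s))$. Indeed, $1/(a+s)$ has both monotonicity properties for each $a\in[\alpha,1]$.

For integers $N_A,N_B\ge1$, define

$$\Lambda=\left[\left(\frac{\kappa}{N_A^2}+\frac1{N_B^2}\right)\bigl(1+\omega(s_*)\bigr)\right]^{-1/2},\qquad s_*=\left(\frac{N_B}{N_A}\right)^2. \tag{1.5}$$

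Let $\varepsilon_*$ be the smallest expected relative energy error that a method knowing $\kappa$ and $\omega$ can guarantee on (1.3), in all dimensions, with these counts. Our main result is

$$\frac1{23}\,e^{-60\Lambda}\le\varepsilon_*\le2e^{-\Lambda/900}. \tag{1.6}$$

It holds for both the linear and the nonlinear class. The constants have not been optimized. Thus, for $\varepsilon\le10^{-2}$, the attainable counts are bounded by the curve

$$N_A\asymp\sqrt{\kappa(1+\omega(s))}\,\log\frac1\varepsilon,\qquad N_B\asymp\sqrt s\,N_A,\qquad s\ge\alpha,$$

where $\asymp$ hides universal factors. The two cases of Hu and Zou correspond to the two ends of this curve. The bounds of [17] correspond to one choice of $\omega$, and the lower bounds there are extended here to all randomized methods.

Section 2 proves the lower bound. Section 3 gives the matching algorithm and its analysis. Section 4 works out several examples and compares them with [9].

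## 2. Lower bounds for linear saddle-point problems.

An *$(N_A,N_B)$-method* is given $f,g,\hat A,\hat K,\kappa$ and $\omega$. It learns about $F$ and $B$ only through at most $N_A$ evaluations of $F$ and at most $N_B$ products with $B$ or $B^t$. The arguments and the order of these queries may be chosen adaptively and at random. All other computation is free and exact, and no linear-span condition is imposed.

Let $\{x^*,y^*\}$ be the solution of (1.2). We measure the error by

$$\mathcal E(x,y)=\bigl(\|x-x^*\|_A^2+\|y-y^*\|_K^2\bigr)^{1/2}. \tag{2.1}$$

**Theorem 2.1.** *Let $\kappa\ge2$ and let $\omega$ be admissible. For every $(N_A,N_B)$-method there is a linear system of finite dimension, satisfying (1.3), on which the output $\{\tilde x,\tilde y\}$ obeys*

$$\mathbb E\,\mathcal E(\tilde x,\tilde y)\ge\frac1{23}e^{-60\Lambda}\,\mathcal E(0,0)>0. \tag{2.2}$$

*The system can also be required to satisfy either one of the following.*

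(i) *$S(s)\ge\psi(s)\hat K$ for all $s\ge0$, where $\psi\le\omega/2$ is any prescribed finite sum*

$$\psi(s)=\sum_i\pi_i\frac{a_i}{a_i+s},\qquad a_i\in[\alpha,1],\quad\pi_i\ge0,\quad\sum_i\pi_i=1. \tag{2.3}$$

(ii) *$H=\hat K$, provided that $2/(1+s)\le\omega(s)\le2/(\alpha+s)$ for all $s\ge0$.*

*Remark 2.1.* By (1.4), the choice $\psi(s)=\alpha/(\alpha+s)$ is always allowed, so it suffices to prove (i) and (ii). In (ii) the method applies $H^{-1}$ exactly and for free, which is the ideal form of the mapping $\Psi_H$ in [9]. The proviso in (ii) holds for $\omega(s)=2\lambda_{\max}(H^{-1}S(s))$ whenever $\alpha\hat A\le A\le\hat A$.

All our examples have $\hat A=I$ and $\hat K=I$. The first lemma reduces the theorem to a question about supports of vectors. Hiding a chain by a rotation goes back to [14], and randomly rotated matrices with eigenvalues of high multiplicity are used in [5], [6]. We need a version that keeps the two kinds of query apart.

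**Lemma 2.2.** *Consider (1.2) with $g=0$. Suppose that nested subspaces $X_0\subset X_1\subset\cdots\subset R^n$ and $Y_0\subset Y_1\subset\cdots\subset R^m$ and an integer $r_0\ge0$ satisfy*

$$f\in X_0,\qquad AX_p\subset X_{p+1},\qquad B^tX_p\subset Y_{p+r_0},\qquad BY_p\subset X_{p+r_0}. \tag{2.4}$$

*Put $P=N_A+r_0N_B$. For every $(N_A,N_B)$-method and every $\delta>0$, there are $d$, a unit vector $e\in R^d$ and orthogonal matrices $U,V$ such that, on the system with data*

$$U(A\otimes I_d)U^t,\qquad U(B\otimes I_d)V^t,\qquad U(f\otimes e),\qquad 0, \tag{2.5}$$

*the expected error is at least $(1-\delta)\min_{\xi\in X_P}\|x^*-\xi\|_A$.*

*Proof.* Let $U,V$ be independent and Haar distributed, with $d$ large. By Fubini's theorem it suffices to bound the mean error over $U,V$ for each fixed outcome of the method's random choices.

We maintain an index $p$ and a subspace $Q\subset R^d$, initially $p=0$ and $Q=\{0\}$. We reveal the restrictions of $U$ and $V$ to

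$$\mathcal X=X_p\otimes e+R^n\otimes Q,\qquad \mathcal Y=Y_p\otimes e+R^m\otimes Q.$$

Two properties will be preserved. First, the revealed data determine the right-hand side and all answers so far. Second, given these data, $U$ and $V$ are independent and uniform among orthogonal matrices with the revealed restrictions.

Suppose the next query has argument $v\in R^{nd}$; an argument in $R^{md}$ is treated in the same way, using $V$. Let $v'$ be the component of $v$ orthogonal to $U\mathcal X$. If $v'\ne0$, reveal $\zeta=U^tv'/\|v'\|$, which is uniform on the unit sphere of $\mathcal X^\perp$. Regard $\zeta$ as an $n\times d$ matrix and add its row space to $Q$. Now $U^tv\in X_p\otimes e+R^n\otimes Q$.

Increase $p$ by $1$ or $r_0$, according to the kind of query, and reveal $U,V$ on the enlarged spaces. By (2.4), this determines the answer. The enlarged spaces depend only on data already revealed, and the new $\mathcal X$ contains $\zeta$. Hence conditional uniformity is preserved. Finally, treat $\tilde x$ as one more argument, without increasing $p$. There are at most $M=N_A+N_B+1$ stages, and $\dim Q\le nM$.

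Let $e'$ be the projection of $e$ onto $Q^\perp$. We claim that its norm stays near one. At a given stage, take an orthonormal basis of $Q^\perp$ beginning with $e'/\|e'\|$. In this basis $\zeta$ is distributed as a normalized matrix $[\gamma\ \ \Gamma]$. Here $\gamma$ is standard Gaussian in $X_p^\perp$, and $\Gamma$ is an independent standard Gaussian $n\times d'$ matrix, with $d'=d-\dim Q-1$. The stage multiplies $\|e'\|^2$ by the almost surely positive number

$$1-\gamma^t(\gamma\gamma^t+\Gamma\Gamma^t)^{-1}\gamma\ \ge\ 1-\gamma^t(\Gamma\Gamma^t)^{-1}\gamma.$$

The inverse Wishart mean is $\mathbb E(\Gamma\Gamma^t)^{-1}=I/(d'-n-1)$. So at the end

$$\mathbb E\|e'\|\ge\mathbb E\|e'\|^2\ge1-\frac{nM}{d-nM-n-2}\ge1-\delta$$

for large $d$.

We have $U^t\tilde x\in\xi\otimes e+R^n\otimes Q$ for some $\xi\in X_P$, while the solution is $U(x^*\otimes e)$. The projection onto $R^n\otimes Q^\perp$ is orthogonal in the inner product of $A\otimes I_d$. The error is therefore at least $\|x^*-\xi\|_A\|e'\|$. □

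Passing to (2.5) changes neither $\mathcal E(0,0)$ nor the spectra of $A$, $S(s)$ and $H$.

We next construct systems on a long cycle, in which $A$ moves information by one site and $B$ moves it by $r$ sites. Chains with long links also appear in [19], for problems with nonlinear coupling. Let $Z$ be the cyclic shift on $R^q$. For an integer $r\ge1$ and a number $c\ge0$, set

$$D_r=I-Z^r,\qquad \Delta_r=D_r^tD_r,\qquad \beta=\frac{1-\alpha}4,\qquad A_1=\alpha I+\beta\Delta_1,$$

$$A=\begin{pmatrix}A_1&0\\0&A_2\end{pmatrix},\qquad B^t=\begin{pmatrix}cD_r&B_2^t\end{pmatrix},\qquad \Sigma=B_2^tA_2^{-1}B_2. \tag{2.6}$$

The second block depends on the part of the theorem being proved.

- For (i), take $A_2=I_q\otimes\operatorname{diag}(a_i)$ and $B_2=I_q\otimes b$, where $b_i=\sqrt{\pi_ia_i}$. Then $\Sigma=I$ and $B_2^t(A_2+sI)^{-1}B_2=\psi(s)I$.
- For (ii), assume $c^2\le1/4$. Take $A_2=I$ and $B_2^t=b_1I+b_2Z^r$, where $b_1+b_2=1$, $b_1b_2=c^2$ and $b_1\ge b_2$. Then $\Sigma=I-c^2\Delta_r$ and $H=I$.

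In both cases $\alpha I\le A\le I$ and $K\ge I$.

**Lemma 2.3.** *In either case, (2.6) satisfies (1.3) if*

$$8c^2\le(\alpha+\tau)\,\omega(\tau),\qquad\text{where }\tau=\frac{1-\alpha}{r^2}. \tag{2.7}$$

*Proof.* The second block contributes at most $\frac12\omega(s)I$ to $S(s)$. The contribution of the first block is circulant. Since $\sin^2r\varphi\le r^2\sin^2\varphi$, its eigenvalues satisfy

$$\frac{4c^2\sin^2r\varphi}{\alpha+s+(1-\alpha)\sin^2\varphi}\le\frac{4c^2\sin^2r\varphi}{\alpha+s+\tau\sin^2r\varphi}\le\frac{(\alpha+\tau)\omega(\tau)}{2(\alpha+s+\tau)}\le\frac{\omega(s)}2.$$

The last step uses $\omega(\tau)\le\omega(s)$ if $s\le\tau$, and $(\alpha+\tau)\omega(\tau)\le(\alpha+s)\omega(s)$ if $s\ge\tau$. □

**Lemma 2.4.** *Let $r_0=r$ if $c>0$ and $r_0=0$ if $c=0$. Let $P=N_A+r_0N_B$. For large $q$, the matrices (2.6) admit a nonzero right-hand side with $g=0$, and subspaces satisfying (2.4), such that*

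$$\min_{\xi\in X_P}\|x^*-\xi\|_A\ge\frac{e^{-\theta(r+1+P)}}{3e^2}\,\mathcal E(0,0),\qquad\text{where }\Bigl(\beta+\frac{c^2r^2}2\Bigr)\theta^2\le\alpha. \tag{2.8}$$

*Proof.* Put $T=A_1\Sigma+c^2\Delta_r$. Circulant matrices commute. Hence, if $Tw=f_1$, the solution for $f=(f_1,0)$ and $g=0$ is

$$y^*=cD_rw,\qquad x^*=(\Sigma w,\,-A_2^{-1}B_2y^*). \tag{2.9}$$

We first regard $T$ and $\Sigma$ as convolution operators on $\mathbb Z$. The operator $\Sigma$ has nonnegative entries. The operator $T$ is symmetric, has half-width at most $\rho=r+1$, has row sum $\alpha$, and has nonpositive off-diagonal entries. In case (ii) the last fact follows from $T=I-(I-A_1)\Sigma$.

The sequence $(e^{-\theta j})_j$ is annihilated by $T$ exactly when

$$\alpha=\beta u_1+c^2u_r\quad\text{in case (i)},\qquad \alpha=\beta u_1(1+c^2u_r)+(1-\alpha)c^2u_r\quad\text{in case (ii)},$$

where $u_k=4\sinh^2(k\theta/2)\ge k^2\theta^2$. Each equation has a root $\theta>0$. Since $\alpha\le1/2$, this root satisfies the inequality in (2.8).

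Let $w^0_j=e^{-\theta|j|}$ and $R=\lceil1/\theta\rceil$. Then $Tw^0$ vanishes for $|j|\ge\rho$. It is nonnegative, because $w^0$ is the minimum of two sequences annihilated by $T$ and the off-diagonal entries are nonpositive. Therefore

$$\|Tw^0\|_{\ell^1}=\alpha\sum_jw_j^0\le\alpha(1+2/\theta)\le3\alpha R.$$

Set $w_j=\sum_{i=0}^{R-1}w^0_{j+i}$ and $f_1=Tw$. Then $f_1$ is supported in $-\rho-R<j<\rho$. Young's convolution inequality gives $\|f_1\|^2\le9\alpha^2R^3$.

On $j\ge0$, the sequence $w$ is a multiple of $e^{-\theta j}$ and hence convex. Thus, at the $R$ sites $\rho+P\le j<\rho+P+R$,

$$(\Sigma w)_j\ge w_j\ge Re^{-\theta(\rho+P+2R-2)}\ge Re^{-2}e^{-\theta(\rho+P)}. \tag{2.10}$$

Now take $q\ge2(\rho+R+P)$ and periodize, replacing $w_j$ by $\sum_kw_{j+kq}$. This commutes with $T$ and $\Sigma$, preserves $\|f_1\|$, and can only increase the entries of $\Sigma w$.

Let $X_p$ and $Y_p$ consist of the vectors supported at the sites $-\rho-R-p<j<\rho+p$, modulo $q$. Then (2.4) holds, and every vector in $X_P$ vanishes at the sites in (2.10). By (2.9),

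$$\min_{\xi\in X_P}\|x^*-\xi\|_A^2\ge\alpha R^3e^{-4}e^{-2\theta(\rho+P)}.$$

On the other hand, $B^tx^*=0$ implies

$$\mathcal E(0,0)^2=\|Ax^*+By^*\|_{A^{-1}}^2=\|f\|_{A^{-1}}^2\le9\alpha R^3.$$

These two estimates give (2.8). □

*Proof of Theorem 2.1.* Put

$$\mu_1=\frac{(1+\kappa s_*)\,\omega(s_*)}{N_B^2},\qquad \mu_2=\frac\kappa{N_A^2}.$$

By (1.4), $\mu_1\ge2/N_B^2$. Consequently

$$\Lambda^{-2}=\mu_1+\mu_2+N_B^{-2}\le\tfrac32\mu_1+\mu_2. \tag{2.11}$$

We estimate the exponent $\Theta=\theta(r+1+P)$ in (2.8) for two choices of parameters.

First, take $r=\lceil N_A/N_B\rceil$ and choose $c$ with equality in (2.7). In case (ii) this gives $c^2\le1/4$, as required. We claim that

$$(\alpha+\tau)\omega(\tau)\ge\tfrac18(\alpha+s_*)\omega(s_*).$$

If $s_*\le1$, this follows from $s_*/8\le\tau\le s_*$. If $s_*>1$, then $\tau=1-\alpha$, and it follows from $(1+\tau)\omega(\tau)\ge(1+s_*)\omega(s_*)$. Since $r+1+P\le4rN_B$, we obtain

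$$\Theta^2\le16N_B^2\,\frac{2\alpha}{c^2}\le\frac{2048}{\mu_1}.$$

Second, take $c=0$ and $r=1$. Then $r+1+P\le3N_A$ and $\theta^2\le8\alpha$, so $\Theta^2\le72/\mu_2$.

By (2.11), the smaller of the two exponents satisfies $\Theta^2\le(3072+72)\Lambda^2<(60\Lambda)^2$. Apply Lemmas 2.2–2.4 to that choice, with $\delta=0.03$, and note that $0.97/(3e^2)>1/23$. □

Condition (1.3) bounds $S(s)$ from below only at $s=0$. One might hope to gain from knowing the smallest eigenvalue at every shift. The next result rules this out when the extreme eigenvalues are known within constant factors.

**Corollary 2.5.** *Take any linear system with $\alpha\hat A\le A\le\hat A$. Let $\lambda_\pm(s)$ be the extreme eigenvalues of $\hat K^{-1}S(s)$, scaled so that $\lambda_-(0)=1$. Then Theorem 2.1 holds with $\omega=2\lambda_+$ and with a hard system whose preconditioned shifted Schur complements have their spectra in $[\lambda_-(s)/4,\,2\lambda_+(s)]$ for all $s\ge0$.*

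*Proof.* By Theorem 2.1(i), it suffices to find $\psi$ of the form (2.3) with $\lambda_-/4\le\psi\le\lambda_-$. Define $\chi(u)=u\lambda_-(u-\alpha)$ for $u\ge\alpha$. It is a minimum of concave nondecreasing functions. Since $\chi(u)\le u$, the extension by $\chi(u)=u$ on $[0,\alpha]$ is also concave. Moreover $\chi(u)\le2\chi(1)$ for $u\ge1$, because $(1+s)\lambda_-(s)$ is nonincreasing.

Interpolate $\chi$ linearly at $0$, at the points $2^k\alpha<1$ with $k\ge0$, and at $1$. Continue the interpolant as a constant. The result lies between $\chi/2$ and $\chi$. It equals $\sum_i\pi_i\min\{u,a_i\}$, where the $a_i$ are the positive nodes and the $\pi_i$ are the drops in slope, which sum to one. For $u=\alpha+s$ we have

$$\tfrac12\min\{u,a_i\}\le\frac{ua_i}{a_i+s}\le\min\{u,a_i\}.$$

Summing with the weights $\pi_i$ gives the required $\psi$. □

## 3. An optimal algorithm for nonlinear saddle-point problems.

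We now show that Theorem 2.1 is sharp, even for (1.1).

**3.1. Notation and assumptions.** We use the inner products induced by $\hat A$ and $\hat K$, and so write $\hat A=I$ and $\hat K=I$. In the original variables the algorithm needs only the actions of $\hat A^{-1}$ and $\hat K^{-1}$. We also absorb $-(f,x)$ into $J$.

Fix $s\in[\alpha,1]$ and $h\ge1$. Assume that $F=\nabla J$ is Lipschitz and that, wherever $A_\xi=\nabla F(\xi)$ exists,

$$\alpha I\le A_\xi\le I,\qquad B^tA_\xi^{-1}B\ge I,\qquad B^t(A_\xi+sI)^{-1}B\le hI. \tag{3.1}$$

Let $L(x,y)=J(x)+(y,B^tx-g)$. Let $x(y)$ minimize $L(\cdot,y)$, with minimum value $\phi(y)$. Define

$$G_1(x)=L(x,y^*)-\phi(y^*),\qquad G_2(y)=\phi(y^*)-\phi(y),\qquad \mathcal E(x,y)^2=2G_1(x)+2G_2(y).$$

For linear problems this agrees with (2.1).

**Lemma 3.1.** *Under (3.1), $J$ is $\alpha$-strongly convex with a $1$-Lipschitz gradient, and $J(x)+\frac s2\|x\|^2-\frac1{2h}\|B^tx\|^2$ is convex. Furthermore,*

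$$2G_1(x)\ge\alpha\|x-x^*\|^2,\qquad 2G_2(y)\ge\alpha\|x(y)-x^*\|^2,\qquad 2G_2(y)\ge\|y-y^*\|^2. \tag{3.2}$$

*Proof.* The last condition in (3.1) is equivalent to $BB^t\le h(A_\xi+sI)$. Linear matrix inequalities that hold almost everywhere for a Hessian are preserved by mollification. This proves the first assertions. The first two bounds in (3.2) follow from strong convexity and $L(x^*,y)=\phi(y^*)$.

The mapping $F$ is bi-Lipschitz. Hence the conjugate function $J^*$ has Hessian $A_\xi^{-1}$ at almost every point $F(\xi)$. Mollifying $J^*$ shows that $-\phi(y)=J^*(-By)+(g,y)$ is $1$-strongly convex. This gives the third bound. □

**3.2. The algorithm and its convergence.** The algorithm combines known devices: an extrapolated multiplier step [16], a Bregman proximal term [4], gradient sliding [11] with the rescaled functions of [10, (22)], and affine minorants in place of exact proximal steps, as in [13]. The choice specific to our problem is to build the proximal term from $J$ itself plus a quadratic of size $s$. The inner problems then have condition number $O(1/s)$, and the multiplier step is limited by $S(s)$ instead of $K$ or $H$.

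Set

$$W=\sqrt{\kappa sh},\qquad W_k=W+k,\qquad \eta=\frac hW,\qquad \sigma=\frac1{6W},\qquad N=\lceil33W\rceil,\qquad \nu=\bigl\lceil\sqrt{12/s}\,\bigr\rceil.$$

We shall use the relations

$$1/W\le\eta\le W,\qquad \eta s=\alpha W. \tag{3.3}$$

**Algorithm 3.1** (one cycle of the shifted inexact Uzawa method). *Given $\{x_0,y_0\}$, set $v_0=x_0$, $p_0=-By_0$, $y_1=y_0$ and $g_0=0$. For $k=1,\dots,N$ perform the following steps.*

Step 1. *Define*

$$J_k(z)=W_kJ\Bigl(\frac{W_{k-1}x_{k-1}+z}{W_k}\Bigr),$$

$$\Phi_k(z)=J_k(z)+(By_k,z)+\eta\Bigl[J(z)-(p_{k-1},z)+\frac s2\|z-v_{k-1}\|^2\Bigr].$$

*Apply Algorithm 3.2 below to $\Phi_k$, with starting point $v_{k-1}$ and $M=3\eta$. It returns $z_k$, points $\xi_i$ and weights $\lambda_i$.*

Step 2. *From the gradients already computed, form $p_k=\sum_i\lambda_i\nabla J(\xi_i)$ and $\tilde p_k=\sum_i\lambda_i\nabla J_k(\xi_i)$. Update*

$$v_k=v_{k-1}-\frac{\tilde p_k+By_k+\eta(p_k-p_{k-1})}{2\eta s},\qquad x_k=\frac{W_{k-1}x_{k-1}+z_k}{W_k}.$$

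Step 3. *Compute $g_k=B^tz_k-g$ and $y_{k+1}=y_k+\sigma(2g_k-g_{k-1})$.*

*The output is $\bar x=x_N$ and $\bar y=(Wy_0+\sum_{k=1}^Ny_k)/W_N$.*

The following two theorems are proved in section 3.4.

**Theorem 3.2.** *Assume (3.1), with $\alpha\le s\le1$ and $h\ge1$. For every initial pair,*

$$\mathcal E(\bar x,\bar y)\le\tfrac12\,\mathcal E(x_0,y_0).$$

*The cycle uses at most $304\sqrt{\kappa h}$ evaluations of $F$ and at most $68\sqrt{\kappa sh}$ products with $B$ or $B^t$.*

**Theorem 3.3.** *Let $\kappa\ge2$ and an admissible $\omega$ be given. For all $N_A,N_B\ge1$ there is a deterministic $(N_A,N_B)$-method such that*

$$\mathcal E(\tilde x,\tilde y)\le2e^{-\Lambda/900}\,\mathcal E(0,0)$$

*for every problem (1.1) in which $F$ is a Lipschitz gradient whose Jacobians, wherever they exist, satisfy (1.3).*

Together with Theorem 2.1, this proves (1.6).

*Remark 3.1.* The nonlinear convergence theorem of [9] is local and assumes a Lipschitz condition on the generalized Jacobian. Theorem 3.2 is global and needs no such condition. In return, it uses fixed preconditioners and known spectral bounds, whereas [9] allows variable preconditioners and needs no eigenvalue estimates.

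**3.3. The inner iteration.** We use Nesterov's scheme [15].

**Algorithm 3.2.** *Given $\Phi$, $v$ and $M$, set $\xi_1=v$. For $i=1,\dots,\nu$ compute*

$$\zeta_i=\xi_i-\frac{\nabla\Phi(\xi_i)}M,\qquad \zeta_i'=v-\frac1{2M}\sum_{j=1}^ij\,\nabla\Phi(\xi_j),\qquad \xi_{i+1}=\frac{i\zeta_i+2\zeta_i'}{i+2}.$$

*Return $z=\zeta_\nu$, the points $\xi_1,\dots,\xi_\nu$ and the weights $\lambda_i=2i/(\nu(\nu+1))$.*

**Lemma 3.4** (Nesterov [15, Theorem 2]). *If $\Phi$ is convex and $\nabla\Phi$ is $M$-Lipschitz, then for every $x$,*

$$\Phi(z)\le\sum_{i=1}^\nu\lambda_i\bigl[\Phi(\xi_i)+(\nabla\Phi(\xi_i),x-\xi_i)\bigr]+\frac{2M}{\nu(\nu+1)}\|x-v\|^2.$$

By (3.3), $\nabla\Phi_k$ has Lipschitz constant at most $1/W+\eta+\eta s\le3\eta$. So the lemma applies to $\Phi_k$, and its last coefficient is at most $\eta s/2$.

**3.4. Convergence analysis.** For $k\ge1$, let $\ell_k\le J$ and $\tilde\ell_k\le J_k$ be the averages, with weights $\lambda_i$, of the tangent planes at the points $\xi_i$ of step $k$. Their gradients are $p_k$ and $\tilde p_k$. Let $\ell_0(x)=\phi(y_0)-(y_0,B^tx-g)$. Then $\ell_0\le J$ and $\nabla\ell_0=p_0$. Define

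$$V_k(x)=J(x)-\ell_k(x)+s\|x-v_k\|^2\ge0,\qquad \mathcal D=\sum_{k=1}^NV_{k-1}(z_k).$$

**Lemma 3.5.** *For every $x$ and $1\le k\le N$,*

$$J_k(z_k)-J_k(x)+(By_k,z_k-x)+\frac\eta2V_{k-1}(z_k)\le\eta\bigl[V_{k-1}(x)-V_k(x)\bigr]. \tag{3.4}$$

*In particular, $V_k(z_k)\le\frac12V_{k-1}(z_k)$.*

*Proof.* Replace $(p_{k-1},z)$ by $\ell_{k-1}(z)$ in $\Phi_k$, which changes it by a constant. Apply Lemma 3.4, and bound the tangent planes of the quadratic term by that term itself. This gives $\Phi_k(z_k)\le\min Q_k$, where

$$Q_k(x)=\tilde\ell_k(x)+(By_k,x)+\eta\bigl[\ell_k(x)-\ell_{k-1}(x)+s\|x-v_{k-1}\|^2\bigr].$$

By Step 2, $v_k$ minimizes $Q_k$. Hence

$$\Phi_k(z_k)\le Q_k(x)-\eta s\|x-v_k\|^2\le J_k(x)+(By_k,x)+\eta\bigl[V_{k-1}(x)-V_k(x)\bigr].$$

Since $J\ge\ell_{k-1}$, we also have $\Phi_k(z_k)\ge J_k(z_k)+(By_k,z_k)+\frac\eta2V_{k-1}(z_k)$. This proves (3.4). Taking $x=z_k$ proves the last assertion. □

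**Lemma 3.6.** *The multipliers satisfy*

$$\sum_{k=1}^N(y^*-y_k,g_k)\le3W\|y^*-y_0\|^2+\frac\eta2\mathcal D+\frac\eta3V_0(x^*). \tag{3.5}$$

*Proof.* Put $w_k=y_0+\sigma\sum_{j\le k}g_j$, so that $y_k=w_{k-1}+\sigma g_{k-1}$. Expanding squares gives

$$(y^*-y_k,g_k)=\frac{\|y^*-w_{k-1}\|^2-\|y^*-w_k\|^2}{2\sigma}+\frac\sigma2\bigl(\|g_k-g_{k-1}\|^2-\|g_{k-1}\|^2\bigr).$$

Set $z_0=x^*$, which is consistent with $g_0=0$. By Lemma 3.1, $V_{k-1}-\frac1{2h}\|B^t\cdot\|^2$ is convex. Evaluating it at the midpoint of $z_{k-1}$ and $z_k$, and using $V_{k-1}\ge0$, we find

$$\|g_k-g_{k-1}\|^2\le4h\bigl[V_{k-1}(z_k)+V_{k-1}(z_{k-1})\bigr].$$

By Lemma 3.5, the right-hand sides sum to at most $6h\mathcal D+4hV_0(x^*)$. Now sum the identity above and use $\sigma h=\eta/6$. □

*Proof of Theorem 3.2.* We have $J_k(z_k)=W_kJ(x_k)$ and, by convexity, $J_k(x)\le W_{k-1}J(x_{k-1})+J(x)$. Summing (3.4) therefore yields

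$$W_NJ(\bar x)-WJ(x_0)+\sum_{k=1}^N\bigl[(y_k,g_k)-L(x,y_k)\bigr]+\frac\eta2\mathcal D\le\eta V_0(x).$$

Add (3.5), and use the identities

$$\sum_{k=1}^Ng_k=W_N(B^t\bar x-g)-W(B^tx_0-g),\qquad \sum_{k=1}^NL(x,y_k)=W_NL(x,\bar y)-WL(x,y_0).$$

The result is

$$W_N\bigl[L(\bar x,y^*)-L(x,\bar y)\bigr]\le W\bigl[L(x_0,y^*)-L(x,y_0)\bigr]+\eta V_0(x)+\frac\eta3V_0(x^*)+3W\|y^*-y_0\|^2. \tag{3.6}$$

Write $a=G_1(x_0)$, $b=G_2(y_0)$ and $\bar G=G_1(\bar x)+G_2(\bar y)$. Take $x=x(\bar y)$, so that the left-hand side is $W_N\bar G$. Note that

$$V_0(x)=L(x,y_0)-\phi(y_0)+s\|x-x_0\|^2.$$

By (3.3) and (3.2), the first two terms on the right of (3.6) total at most

$$W(a+b)+\alpha W\|x(\bar y)-x_0\|^2\le W(5a+b+4\bar G).$$

The third term is at most $W(2a+b)/3$, and the fourth is at most $6Wb$. Consequently

$$(N-3W)\,\bar G\le\tfrac{22}3W(a+b).$$

Since $N\ge33W$, we get $\bar G\le(a+b)/4$, which is the stated contraction.

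The cycle uses $2\nu N$ evaluations of $F$ and $2N$ products with $B$ or $B^t$. The counts follow from $N\le34W$ and $\nu\le(1+\sqrt{12})/\sqrt s$. □

*Proof of Theorem 3.3.* Put $h_*=1+\omega(s_*)$. By (1.5),

$$N_A\ge\Lambda\sqrt{\kappa h_*},\qquad N_B\ge\Lambda\sqrt{\kappa h_*\max\{s_*,\alpha\}}. \tag{3.7}$$

If $s_*\le1$, apply Theorem 3.2 with $s=\max\{s_*,\alpha\}$ and $h=h_*$. By (3.7), at least $\lfloor\Lambda/304\rfloor$ cycles can be completed.

If $s_*>1$, we improve $\hat K$ by a second inner iteration. This follows the idea of [9] and the Chebyshev preconditioning of [17], [18], but we apply it to $I+H$ instead of $H$. We have $H\le(1+s_*)S(s_*)\le bI$, where $b=2s_*h_*$.

Let $1-\lambda\pi(\lambda)$ be the Chebyshev residual polynomial of degree $j=\lceil\sqrt b\,\rceil$ on $[1,1+b]$. The Chebyshev polynomial $T_j$ satisfies $T_j(1+2/b)\ge1+2j^2/b\ge3$, so the residual has modulus at most $1/3$ there. Define $\hat K_1^{-1}=3\pi(I+H)$. Then

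$$\tfrac14(I+H)\le\hat K_1\le\tfrac12(I+H).$$

For every Jacobian, $S(0)\ge I$ and $S(0)\ge H\ge S(1)$. Hence $S(0)\ge\hat K_1$ and $S(1)\le4\hat K_1$. So (3.1) holds with $s=1$ and $h=4$ in the inner product of $\hat K_1$. The error $\mathcal E$ does not depend on this inner product.

Each multiplier update now costs at most $2\sqrt b$ extra products with $B$ or $B^t$. A cycle thus uses at most $608\sqrt\kappa$ evaluations of $F$ and at most

$$68\sqrt\kappa\,(2+2\sqrt b)\le340\sqrt{\kappa s_*h_*}$$

such products. By (3.7), at least $\lfloor\Lambda/608\rfloor$ cycles can be completed.

In both cases, starting from zero, the relative error is at most $2^{-\lfloor\Lambda/608\rfloor}\le2e^{-\Lambda/900}$. □

## 4. Examples.

In this section $\varepsilon\le10^{-2}$. Counts are stated up to universal factors, and the common factor $\log(1/\varepsilon)$ is omitted.

**4.1. The price of minimizing both counts.** Letting one count tend to infinity in (1.5) shows that the separate optima are $N_A\asymp\sqrt\kappa$ and $N_B\asymp\sqrt{\omega(0)}$. Multiply both by a common factor and substitute in (1.5). The least factor that suffices is of order

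$$\sqrt{1+\omega\bigl(\omega(0)/\kappa\bigr)}. \tag{4.1}$$

The ratio $\omega(0)/\kappa$ corresponds to $\kappa_K/\kappa_A$, by which Hu and Zou distinguish their two cases. It reappears as the shift that decides whether one method can minimize both counts.

Suppose that only $\hat K\le H\le\kappa_H\hat K$ is known about $B$, with $\kappa_H\ge2$. Take $\omega(s)=\kappa_H/(\alpha+s)$, and take $\psi(s)=1/(1+s)$ in Theorem 2.1(i). Letting $s\to\infty$ shows that the hard systems obey the same bounds on $H$. Here

$$\Lambda^{-2}=\frac\kappa{N_A^2}+\frac{1+\kappa\kappa_H}{N_B^2}.$$

The factor (4.1) is bounded, and we recover the orders of [17].

Suppose instead that only $\hat K\le K\le\kappa_K\hat K$ is known, with $\kappa_K\ge2$. Since $S(s)\le K/(1+s)$, this is (1.3) with $\omega(s)=\kappa_K/(1+s)$. Now

$$\Lambda^{-2}=\frac\kappa{N_A^2}+\frac{1+\kappa_K}{N_B^2}+\frac{(\kappa-1)\kappa_K}{N_A^2+N_B^2},$$

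and (4.1) is of order $\sqrt{\min\{\kappa,\kappa_K\}}$.

**4.2. A curved trade-off with exact solves for $H$.** For $0<\gamma<1$, take

$$\omega(s)=2(\alpha+s)^{-\gamma}(1+s)^{\gamma-1}.$$

Treating the ranges $s_*<\alpha$, $\alpha\le s_*\le1$ and $s_*>1$ separately gives

$$\Lambda\asymp\min\left\{\frac{N_A}{\sqrt\kappa},\ \frac{N_B}{\kappa^{\gamma/2}},\ \frac{N_A^{1-\gamma}N_B^{\gamma}}{\sqrt\kappa}\right\}.$$

For $\gamma=1/2$, the optimal pairs fill the hyperbola

$$N_AN_B\asymp\kappa,\qquad \kappa^{1/2}\lesssim N_A\lesssim\kappa^{3/4}.$$

By Theorem 2.1(ii), this remains true on the subclass with $\hat K=H$. The intermediate shifts are essential here. For example, $s=\kappa^{-1/2}$ gives $(N_A,N_B)=(\kappa^{5/8},\kappa^{3/8})$. Mixing cycles of the two extreme choices $s=\alpha$ and $s=1$ costs order $\kappa^{3/4}$ in the first count or $\kappa^{1/2}$ in the second.

The exponent $1/2$ arises from inequalities of trace type. If $\|B^tv\|_{\hat K^{-1}}^2\le C\|v\|_A\|v\|_{\hat A}$ for all $v$, then the arithmetic–geometric mean inequality gives $S(s)\le\frac C2s^{-1/2}\hat K$. When also $K\ge\hat K$, Theorem 3.2 attains the whole hyperbola, with constants depending on $C$. The lower bound concerns the class of problems, and not any particular discretization.

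**4.3. Comparison with the algorithms of Hu and Zou.** For linear problems with PCG inner iterations, Lemma 2.1 and Theorem 2.2 of [9] guarantee the counts $(N_A,N_B)$ in the middle column below. The last column follows from Theorem 3.3, with $\omega=2\lambda_+$ as in Corollary 2.5. It uses $s_*=\alpha$ in the first row and $s_*=\min\{\kappa_H,\kappa_K\}$ in the second.

| Algorithm of [9] | Guaranteed in [9] | Attainable |
|---|---|---|
| 2.1 | $(\kappa_K\sqrt{\kappa_A},\ \kappa_K)$ | $(\sqrt{\kappa_A\kappa_K},\ \sqrt{\kappa_K})$ |
| 2.2 | $(\kappa_A^{3/2},\ \kappa_A\sqrt{\kappa_H})$ | $(\sqrt{\kappa_A},\ \sqrt{\kappa_A\min\{\kappa_H,\kappa_K\}})$ |

A sharper analysis could not reduce the order $\kappa_A$ of outer steps for Algorithm 2.2. To see this, we adapt the classical two-eigenvalue example for steepest descent [1]. Let $\kappa>3$, $A=\operatorname{diag}(1,\alpha)$, $B=\operatorname{diag}(1,\sqrt\alpha)$ and $\hat A=I$, and use exact inner solves. If the multiplier error is $(e_1,e_2)$, the relaxation parameter of [9, (2.17)] is

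$$\tau=\frac{e_1^2+\kappa e_2^2}{e_1^2+\kappa^2e_2^2}.$$

Choose the initial error so that $\tau=4/(\kappa+1)$. One step multiplies its components by $1-\tau/2$ and $1-\kappa\tau/2$, that is, by $\pm(\kappa-1)/(\kappa+1)$. Hence $\tau$ never changes, and order $\kappa$ outer steps are needed per fixed error reduction.
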